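# A TANGENT-LINE PROOF OF THE CLIQUE-OVERCOUNT INEQUALITY FOR DEEP SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Submodular Functions (DSFs) of every depth obey a clique-overcount inequality on the edges of $K_4$: if the function is additive on pairs, the subadditivity deficits of the four triangles sum to at most the deficit of the whole edge set. The existing proof combines an equality analysis for concave functions, an integral representation by hinges, and a five-case hinge lemma. We replace these steps with one tangent line and a partition of the six edges into three pairs. The shorter argument also proves more. It gives a linear inequality valid for all DSFs, in which a correction term with optimal coefficient replaces the pair-additivity hypothesis. Consequently, no DSF approximates the graphic matroid rank of $K_4$ within a factor smaller than $15/14$.

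## 1 INTRODUCTION

Monotone submodular functions are a standard model of coverage and diversity in machine learning. Deep Submodular Functions form a trainable subclass, obtained by alternating nonnegative linear combinations with concave activations (Dolhansky & Bilmes, 2016; Bilmes & Bai, 2017). The subclass is proper, since no depth suffices to represent the graphic matroid rank of $K_4$ (Bilmes & Bai, 2017).

The paper *Expressivity Limits and Exactly Solvable Regimes of Deep Submodular Functions* derives this exclusion from a constraint on all DSFs, the clique-overcount inequality (Anonymous, 2026, Theorem 3.5). We take this to be its main theorem, as it is the central expressivity result for set functions and has the most involved proof. The curvature, optimization, and universality theorems of that paper are proved independently of it and are not treated here.

The difficulty lies in passing the inequality through a concave activation. The original proof first transfers pair-additivity from the output of the activation to its input and shows that the activation is initially linear. It then writes the nonlinear part as an integral of hinges. Each hinge is estimated in five cases, according to how many triangles exceed its threshold. We show that none of these steps is needed.

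First, we replace the conditional statement by a linear inequality, so that no hypothesis has to be propagated through the network. A partition of the edges proves this inequality whenever some triangle has the same value as the whole edge set.

Second, we reduce concave composition to that situation. The tangent slope at the largest triangle value splits the activation into a linear part, covered by induction, and a remainder that peaks at that triangle. These two steps prove the theorem at full strength. The complete argument is in Section A.

Finally, we use linearity to turn the exclusion into a quantitative gap, for $M(K_4)$ and for every matroid containing it as a minor.

## 2 PRELIMINARIES

### 2.1 SET FUNCTIONS AND DSF REPRESENTATIONS

Let $V$ be a finite set. We call $f:2^V\to\mathbb R$ *normalized* when $f(\emptyset)=0$, *monotone* when $f(A)\le f(B)$ for $A\subseteq B$, and *subadditive* when $f(A\cup B)\le f(A)+f(B)$ for all $A,B$. We abbreviate $f(\{e\})$ to $f(e)$, and call $f$ *modular* when $f(A)=\sum_{e\in A}f(e)$ for all $A$.

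An *activation* is a concave non-decreasing map $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. We assume neither differentiability nor continuity at zero.

**Definition 2.1** (Deep Submodular Function). The class $\mathrm{DSF}(V)$ is the smallest class that contains the nonnegative modular functions and is closed under finite nonnegative linear combinations and under $h\mapsto\varphi\circ h$ for every activation $\varphi$.

Evaluating a DSF network on indicator vectors, node by node, uses only these operations. The class therefore contains every DSF cube trace in the sense of Anonymous (2026, Definitions 2.1 and A.1), with arbitrary depth, shared nodes, and modular tail.

Every DSF is normalized, monotone, and subadditive. Indeed, nonnegative modular functions have these properties and nonnegative combinations preserve them. Activations preserve them because $\varphi(a+b)\le\varphi(a)+\varphi(b)$. For $a+b>0$, this follows by adding the concavity bounds $\varphi(x)\ge\frac{x}{a+b}\varphi(a+b)$ at $x=a$ and $x=b$.

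### 2.2 TRIANGLES, WEDGES, AND DEFICITS

From now on, $V=E(K_4)=\{12,13,14,23,24,34\}$. Let $\mathcal T$ be the family of the four triangles, viewed as edge sets. A *wedge* is a two-edge subset of a triangle, and $\mathcal W$ is the family of the twelve wedges. Each edge lies in two triangles and four wedges.

The *subadditivity deficit* of $f$ on $S$, called the surplus by Bilmes & Bai (2017), is

$$\rho_f(S):=\sum_{e\in S}f(e)-f(S).$$

It is linear in $f$, zero for modular $f$, and nonnegative for normalized subadditive $f$.

## 3 AN ALL-DEPTH EXPRESSIVITY GAP

We state the strengthened inequality, reduce it to two lemmas, and then record its quantitative consequences.

### 3.1 A LINEAR CLIQUE-OVERCOUNT INEQUALITY

**Definition 3.1** (Property P; Anonymous, 2026). A normalized function $f$ is *pair-additive* if $\rho_f$ vanishes on all two-element sets. It has *Property P* if pair-additivity of $f$ implies $\sum_{T\in\mathcal T}\rho_f(T)\le\rho_f(V)$.

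**Theorem 3.2** (Linear clique-overcount inequality). *Every $f\in\mathrm{DSF}(V)$ satisfies*

$$\sum_{T\in\mathcal T}\rho_f(T)\;\le\;\rho_f(V)+\frac12\sum_{W\in\mathcal W}\rho_f(W).\tag{1}$$

*In particular, every DSF on $V$ has Property P. The rank function $r$ of $M(K_4)$ is pair-additive, with $\rho_r(V)=3$ and $\sum_{T\in\mathcal T}\rho_r(T)=4$. It therefore fails Property P and is not a DSF.*

The assertions after (1) constitute Theorem 3.5 of Anonymous (2026). Inequality (1) is easier to prove by induction because it has no hypothesis and passes to sums automatically.

### 3.2 SATURATED TRIANGLES AND CONCAVE COMPOSITION

Let $D(f)$ be the right side of (1) minus its left side. Since each edge lies in two triangles,

$$D(f)=\sum_{T\in\mathcal T}f(T)-f(V)-\sum_{e\in V}f(e)+\frac12\sum_{W\in\mathcal W}\rho_f(W).\tag{2}$$

The functional $D$ is linear and vanishes on modular functions. Apart from the term $-f(V)$, it evaluates $f$ only on subsets of triangles.

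**Lemma 3.3** (Saturated triangle). *Let $g$ be normalized, monotone, and subadditive. If $g(T_0)=g(V)$ for some triangle $T_0$, then $D(g)\ge0$.*

The saturated triangle cancels $g(V)$ in (2). The other three triangles contain one wedge each of a partition of $V$, which accounts for the singleton terms (Section A.1).

**Lemma 3.4** (Concave composition). *If $h\in\mathrm{DSF}(V)$ and $D(h)\ge0$, then $D(\varphi\circ h)\ge0$ for every activation $\varphi$.*

The tangent line gives a bound $\varphi\circ h\le\lambda h+g$, where $\lambda\ge0$ and $g$ has a saturated triangle. The bound is exact on subsets of triangles, so $D(\varphi\circ h)\ge\lambda D(h)+D(g)$ (Section A.2).

### 3.3 SHARPNESS AND APPROXIMATION GAPS

The next two statements are by-products and play no part in the proof of Theorem 3.2.

**Proposition 3.5** (Optimal wedge coefficient). *Inequality (1) fails for a depth-2 DSF if $1/2$ is replaced by any smaller constant.*

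**Corollary 3.6** (All-depth approximation gaps).

1. *If $f\in\mathrm{DSF}(V)$ satisfies $r\le f\le\alpha r$ pointwise, then $\alpha\ge15/14$.*
2. *If a matroid $M$ with rank function $r_M$ has an $M(K_4)$ minor, then every DSF $F$ on its ground set satisfies $\max_A|F(A)-r_M(A)|\ge1/20$.*

Property P alone does not give these bounds, since it places no constraint on a function with even one nonzero pair deficit. We do not claim that the two approximation constants are optimal. The proofs are in Section B.

## 4 RELATED WORK

**Expressivity of deep submodular functions.** Bilmes & Bai (2017, Section 5.4 and Theorem 6.26) introduced the surplus and excluded the rank of $M(K_4)$ by propagating requirements backward through the network. The closest work to ours is Anonymous (2026), whose Section F contains the only earlier proof of Property P that we know. The formulation of Property P and the plan of inducting over sums and compositions come from that paper. So does the contraction argument that we reprove for Corollary 3.6. Our contributions are the linear inequality (1), its proof by Lemmas 3.3 and 3.4, and the resulting quantitative bounds.

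**Decompositions of concave functions.** Writing a concave function as a linear part plus a mixture of truncations is classical. Stobbe & Krause (2010) use it for submodular minimization, and it underlies the hinge reduction of Anonymous (2026). Our splitting is a two-term version of this idea. It requires only the supporting-line bound familiar from the proof of Jensen's inequality.

**Matroid obstructions.** The count $3-4=-1$ for $M(K_4)$ also arises in the theory of gammoids. It is the value, on the full ground set, of the $\alpha$-function with which Mason (1972) characterized strict gammoids (see Albrecht, 2018, Example 2.5.25). Our proof does not use that theory.

## 5 CONCLUSION

The clique-overcount inequality follows from two elementary facts. It holds when a triangle is saturated, and concave composition reduces to that case after a multiple of its input is subtracted. This removes the equality analysis, the integral representation, and the five-case estimate from the earlier proof. The resulting invariant is linear, so it separates the rank of $M(K_4)$ from the closure of the entire DSF class.

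## REPRODUCIBILITY STATEMENT

Section A proves Theorem 3.2 from the preliminaries and identity (2). Section B proves the remaining statements. No proof depends on a cited result or on machine computation.

## A PROOF OF THE CLIQUE-OVERCOUNT INEQUALITY

### A.1 PROOF OF LEMMA 3.3

*Proof.* Relabel the vertices so that $T_0=\{12,13,23\}$. Each of the rows

$$\begin{array}{ccc}\{12,14\},&\{23,24\},&\{13,34\},\\ \{12,24\},&\{23,34\},&\{13,14\}\end{array}$$

partitions $V$ into wedges $W_1,W_2,W_3$, one inside each triangle other than $T_0$. For either row, the hypothesis and monotonicity give

$$\sum_{T\in\mathcal T}g(T)-g(V)=\sum_{T\ne T_0}g(T)\;\ge\;\sum_{i=1}^3g(W_i)=\sum_{e\in V}g(e)-\sum_{i=1}^3\rho_g(W_i).$$

Average over the two rows. The six listed wedges are distinct and the other six have nonnegative deficit, so (2) gives $D(g)\ge0$. □

### A.2 PROOF OF LEMMA 3.4

*Proof.* Choose a triangle $T_0$ on which $h$ is largest, and put $t=h(T_0)$. If $t=0$, then $h\equiv0$ by monotonicity and subadditivity, and the claim is immediate.

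Otherwise, let $\lambda\in[0,\infty)$ be the right derivative of $\varphi$ at $t$. The concave function $q(x)=\varphi(x)-\lambda x$ vanishes at $0$ and attains its maximum at $t$, so it is non-decreasing on $[0,t]$. Hence $\psi(x)=q(\min(x,t))$ is an activation, and

$$\varphi(x)\le\lambda x+\psi(x)\quad\text{for all }x\ge0,\qquad\text{with equality for }x\le t.\tag{3}$$

The DSF $g=\psi\circ h$ satisfies $g(V)=q(t)=g(T_0)$, so $D(g)\ge0$ by Lemma 3.3. By (3), $\varphi\circ h$ is at most $\lambda h+g$ at $V$. The two functions agree on every subset of a triangle, because $h\le t$ there. Therefore (2) yields

$$D(\varphi\circ h)\;\ge\;D(\lambda h+g)=\lambda D(h)+D(g)\;\ge\;0.\qquad\square$$

### A.3 PROOF OF THEOREM 3.2

*Proof.* The inequality $D\ge0$ holds for modular functions. It is preserved by nonnegative combinations because $D$ is linear, and by activations by Lemma 3.4. It therefore holds for every DSF, which is (1). For pair-additive $f$ the wedge terms vanish, giving Property P.

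The rank function $r$ equals $1$ on single edges, $2$ on pairs and on triangles, and $3$ on $V$. Thus $r$ is pair-additive, each of the four triangles has deficit $1$, and $\rho_r(V)=6-3=3<4$. Hence $r$ fails Property P and is not a DSF. □

## B PROOFS FOR SECTION 3.3: SHARPNESS AND APPROXIMATION GAPS

### B.1 PROOF OF PROPOSITION 3.5

*Proof.* Let $B_1=\{13,23\}$, $B_2=\{14,24\}$, and $B_3=\{34\}$, and consider the depth-2 DSF

$$f(A)=\min\Big(2,\ \sum_{i=1}^3\min(|A\cap B_i|,1)\Big).$$

The edge $12$ has value $0$ and every other edge has value $1$. The two triangles containing $12$ have value $1$ and the other two have value $2$, so every triangle has deficit $1$. Also $\rho_f(V)=5-2=3$. The wedges $B_1$ and $B_2$ have deficit $1$, and all other wedges have deficit $0$. With a coefficient $c$ in place of $1/2$, inequality (1) reads $4\le3+2c$, which forces $c\ge1/2$. □

### B.2 PROOF OF COROLLARY 3.6

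*Proof.* Since each edge lies in four wedges, (2) expands to

$$D(f)=\sum_{T\in\mathcal T}f(T)+\sum_{e\in V}f(e)-f(V)-\frac12\sum_{W\in\mathcal W}f(W).\tag{4}$$

If $f$ is a DSF with $r\le f\le\alpha r$, then $0\le D(f)\le(8+6)\alpha-3-12$. This proves the first claim.

For the second, identify $V$ with the ground set of the minor and let $C$ be the contracted set. For a set function $H$ on the ground set of $M$, define $H_C(A)=H(A\cup C)-H(C)$ for $A\subseteq V$. Then $(r_M)_C=r$. The map $H\mapsto H_C$ is linear, preserves nonnegative modular functions, and satisfies

$$(\varphi\circ H)_C=\varphi_b\circ H_C,\qquad b=H(C),\quad\varphi_b(x)=\varphi(b+x)-\varphi(b),$$

for every DSF $H$ and activation $\varphi$. Since $\varphi_b$ is again an activation, induction shows that $F_C\in\mathrm{DSF}(V)$. This is the closure argument of Anonymous (2026, Proposition F.2).

Put $\delta=F-r_M$. By Theorem 3.2, $D(\delta_C)=D(F_C)-D(r)\ge1$. The coefficients in (4) have sum $4+6-1-6=3$ and absolute sum $17$. Hence

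$$1\le D(\delta_C)\le17\max_{A\subseteq V}|\delta(A\cup C)|+3|\delta(C)|\le20\max_A|\delta(A)|.\qquad\square$$
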